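# Limits of Inference for Stochastic Optimization: A Sharp Converse to Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how short a confidence interval for the optimal value of a stochastic program can be. For every bounded program with a symmetric scenario set, we prove that estimating the optimal value from $n$ observations is, in the minimax sense, as hard as estimating the entire objective uniformly, up to a factor $\log^{3/2}n$. This covers linear objectives over arbitrary bounded feasible sets, and the same conclusion holds for every bounded integral probability metric. The result holds at each sample size, including the root-$n$ regime. The exponent $3/2$ is exact: we construct linear problems on which sample average approximation needs order $n\log^3 n$ observations to match an estimator that uses $n$. Finally, for arbitrary programs with a square-integrable envelope, we show that sample average approximation attains, up to logarithms, every rate $n^{-a}$ with $a\le 1/2$ that any method attains.

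## 1 Introduction

We ask how accurately data can determine the optimal value
$$T(P):=\inf_{x\in\mathcal X}\ \mathbb E_P[\ell(x;\xi)]. \tag{1}$$
Here $\mathcal X$ is an arbitrary nonempty set, the scenario $\xi$ lies in a standard Borel space $\Xi$, and $P$ is known only through an i.i.d. sample with empirical distribution $\widehat P_n$. Sample average approximation (SAA) reports $T(\widehat P_n)$.

Duchi, Glynn and Namkoong [2] obtain a confidence interval $[l_n,u_n]$ by letting $P$ range over an $f$-divergence ball of radius $\rho/n$ around $\widehat P_n$. Its coverage is asymptotically exact when the losses form a Donsker class and the minimizer is unique. They leave open how conservative inference must be when many decisions are optimal. The usual safeguard is to widen the interval by the uniform deviation
$$U_n:=\sup_P\ \mathbb E\sup_{x\in\mathcal X}\big|\mathbb E_{\widehat P_n}[\ell(x;\xi)]-\mathbb E_P[\ell(x;\xi)]\big|.$$
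This pays for estimating a whole function in order to learn one number, so one might expect a better method to save a great deal.

For a model $\mathcal P$, define the *minimax accuracy* $r_n(\mathcal P)$ as the infimum of the numbers $r$ for which some possibly randomized estimator satisfies
$$\inf_{P\in\mathcal P}\ \mathbb P\big(|\widehat T_n-T(P)|\le r\big)\ge 3/4 .$$
We write $r_n$ when $\mathcal P$ contains all distributions. By Markov's inequality, an interval with 90% coverage throughout $\mathcal P$ has worst-case expected length at least $r_n(\mathcal P)/4$. The same bound applies to the expected shortfall of a 90% lower confidence bound.

Our contributions are as follows.

(i) For every bounded program with a symmetric scenario set, and every $n$,
$$\frac{c\,U_n}{\log^{3/2}(en)}\ \le\ r_n\ \le\ 4U_n . \tag{2}$$
Thus uniform convergence at nearly the Donsker rate is *necessary* for uniformly valid root-$n$ inference by any method. For linear objectives in $\mathbb R^d$, the logarithm of $n$ can be replaced by that of $d$.

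(ii) The left side of (2) is attained up to a constant. For linear problems with $n\ge 2d^2$, the largest factor in sample size that any method can gain over SAA is exactly of order $\log^3 d$.

(iii) Without symmetry, the bias of SAA takes the place of $U_n$. If any method attains the rate $n^{-a}$ with $a\le 1/2$, then so do SAA and the robust bounds of [2], up to logarithms. For $a<1/2$ our logarithm is sharp.

### Background and prior work

Shapiro [15] derives the limit law of $T(\widehat P_n)$, and Mak, Morton and Wood [11] use its downward bias to certify solutions. Namkoong [13] extends empirical likelihood to directionally differentiable functionals. Guigues, Juditsky and Nemirovski [3] give finite-sample intervals for convex programs.

Our lower bounds use moment matching, as developed in [9, 1, 19, 18, 20]. Sharp results by this method have relied on the form of a particular functional. For total variation distance, Bayes error and related additive functionals, the best estimator with $n$ observations behaves like the plug-in estimator with $n\log n$ [18, 6, 5, 4]. With a known design, some optimal values are polynomially easier to estimate than to attain [7].

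The closest results are those of Liang [10], for Hölder integral probability metrics, and of Niles-Weed and Rigollet [14], for Wasserstein distances. Both show that the plug-in estimator is nearly optimal at rates slower than $n^{-1/2}$, and both use the geometry of the metric. Our proof of (iii) borrows from [14] the idea of placing moment-matched weights at random locations.

For a general program we cannot compute the optimal value under either of two moment-matched priors. We instead build a *path* of priors along which variance moves from many small perturbations to a few large ones. The two ends of the path can be compared using convexity alone. By moving variance at all scales at once, we traverse the path in $O(\log n)$ steps, each undetectable at signal size $(n\log n)^{-1/2}$. This accounts for the factor $\log n\cdot\sqrt{\log n}$. The complexity measure in the proof is a type-2 constant, in the sense of Maurey and Pisier [12].

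**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\mu h=\int h\,d\mu$, and $|\mu|$ for total mass. The variables $\epsilon_i$ are independent uniform signs. To ensure measurability, we assume that every $\ell(x;\cdot)$ is a pointwise limit of a sequence from one fixed countable subfamily of measurable losses.

### Outline

Section 2 gives upper bounds and two lemmas. Section 3 states the main results, and Section 4 gives examples. Section 5 treats general programs. The longer proofs are in the appendices.

## 2 Confidence Bounds and Moment Matching

### 2.1 Intervals from the sample average

Let $|\ell(x;\xi)|\le M(\xi)$ with $M$ measurable, and put $\mathcal P_K=\{P:PM^2\le K\}$. The *optimism* of SAA is
$$b_n(P):=T(P)-\mathbb E\,T(\widehat P_n),\qquad b_n(\mathcal P):=\sup_{P\in\mathcal P}b_n(P).$$
The functional $T$ is concave, and $\widehat P_{n+1}$ is the average of its leave-one-out versions. Hence $b_n(P)$ is nonnegative and nonincreasing in $n$ [11].

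The Efron–Stein inequality gives $\operatorname{Var}T(\widehat P_n)\le 2K/n$ on $\mathcal P_K$. Therefore
$$\Big[\,T(\widehat P_n)-\sqrt{2K/(\alpha n)},\ \ T(\widehat P_n)+b_n(\mathcal P_K)+\sqrt{2K/(\alpha n)}\,\Big]$$
has coverage at least $1-\alpha$ on $\mathcal P_K$, and
$$r_n(\mathcal P_K)\le b_n(\mathcal P_K)+\sqrt{8K/n}. \tag{3}$$

For $f(t)=(t-1)^2$, Cauchy–Schwarz places both robust bounds $l_n,u_n$ within $(\rho\,\widehat P_nM^2/n)^{1/2}$ of $T(\widehat P_n)$. Our statements about the rate of SAA therefore apply to them too.

### 2.2 Two lemmas

The first lemma is a standard form of Le Cam's method.

**Lemma 1.** *Let $Q_0,Q_1$ be random distributions with $\|\mathbb E Q_0^{\otimes n}-\mathbb E Q_1^{\otimes n}\|_{\rm TV}\le0.3$. Suppose that each of the events $\{Q_0\in\mathcal P,\ T(Q_0)\ge t_0\}$ and $\{Q_1\in\mathcal P,\ T(Q_1)\le t_1\}$ has probability at least $0.9$. Then $t_0-t_1\le2r_n(\mathcal P)$.*

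*Proof.* Let $\widehat T_n$ have accuracy $r$. Under the first mixture, $\widehat T_n\ge t_0-r$ with probability at least $0.675$, and $\widehat T_n\le t_1+r$ with probability at least $0.675-0.3$. These two events must intersect. ∎

The point mass at $1$ and the uniform law on $\{0,2\}$ have the same mean. The next lemma perturbs them slightly so that they share many moments.

**Lemma 2.** *Let $L\ge1$ be an integer, let $\gamma\in(0,\frac12]$, and put $H=(41L/\gamma)^2$. There are finitely supported laws $\pi_0$ on $\{0\}\cup[1,H]$ and $\pi_1$ on $[1,H]$ with the same first $L$ moments and mean at most $2$, which have the following properties.*

*(a) The function $G(w)=\sum_{v\le w}v\,(\pi_1(v)-\pi_0(v))$ is at least $\frac12$ on $[1,2)$, and*
$$\int G^+(w)\,\frac{dw}{w}\le1,\qquad \int G^-(w)\,\frac{dw}{w}\le\gamma .$$

*(b) $\sum_v\sqrt v\ \pi_0(v)^{1/2+\gamma}\le1-\gamma/5$.*

Appendix A contains the proof.

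## 3 Minimax Inference for Optimal Values

### 3.1 A converse to uniform convergence

**Assumption A** (Symmetric scenarios). There is a constant $\ell_0$ such that every $\xi\in\Xi$ has a partner $\bar\xi\in\Xi$ with $\ell(x;\xi)+\ell(x;\bar\xi)=\ell_0$ for all $x$.

This is a condition on which scenarios are possible, and it does not restrict $P$. We can drop it if we allow a known deterministic cost. For a finitely supported distribution $Q$, let $r_n^Q$ be the minimax accuracy for
$$T_Q(P):=\inf_x\big\{\mathbb E_P[\ell(x;\xi)]-\mathbb E_Q[\ell(x;\xi)]\big\}.$$
Such a cost does not change $U_n$, and Markov's inequality gives $r_n\le4U_n$ and $r_n^Q\le 4U_n$.

**Theorem 1.** *Let $\ell$ be bounded and let $1\le k\le n$.*

*(a) Under Assumption A,*
$$\sqrt n\,r_n\ \ge\ \frac{c\,\sqrt k\,U_k}{\log^{3/2}(ek)}.$$

*(b) Without Assumption A, the same bound holds with $\sup_Q r_n^Q$ in place of $r_n$.*

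We prove the theorem in Appendix B. Taking $k=n$ gives (2).

An SAA solution has expected excess loss at most $2U_n$. So under Assumption A, if any method *estimates the value* to accuracy $r$, then SAA *solves the problem* to accuracy $Cr\log^{3/2}(en)$ from the same sample.

The freedom to choose $k<n$ removes $n$ from the logarithm in finite dimensions.

**Corollary 1.** *Let $\ell(x;\xi)=x^\top\xi$, where $\mathcal X,\Xi\subset\mathbb R^d$ are bounded and $\Xi=-\Xi$. For every $n$,*
$$c\,U_n/\log^{3/2}(ed)\le r_n\le4U_n.$$
*Moreover, if $n\ge2d^2$ and $m\ge Cn\log^3(ed)$, then $U_m\le r_n$.*

### 3.2 The exponent is exact

Known results on total variation and Bayes error suggest that the correct factor in (2) is $\sqrt{\log n}$. The next theorem shows that it is not.

**Theorem 2.** *For every $d\ge2$, let $\Xi=\{\pm e_1,\dots,\pm e_d\}$ and $\ell(x;\xi)=x^\top\xi$. There is a symmetric convex body $\mathcal X\subset\mathbb R^d$ such that, for all $n\ge2d^2$,*
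$$r_n\le\sup_Qr_n^Q\le\frac{C}{\sqrt n},\qquad U_n\ge b_n(P_{\rm unif})\ge\frac{c\log^{3/2}d}{\sqrt n},$$
*where $P_{\rm unif}$ is uniform on $\Xi$.*

With $n=2d^2$, both parts of Theorem 1 are therefore sharp, as are both claims of Corollary 1. The body $\mathcal X$ is the dual ball of an Orlicz norm. Appendix C constructs it and gives an explicit estimator.

## 4 Connections and Examples

**Example 1** (Portfolios and classifiers). Corollary 1 applies to portfolio selection with any bounded set of admissible portfolios, convex or not, when returns lie in a bounded symmetric set. Theorem 1(a) applies to the best risk attainable by any class of binary classifiers, with $\bar\xi$ obtained by flipping the label. It also applies to the hinge loss over any class of $[-1,1]$-valued predictors.

**Example 2** (Integral probability metrics). Let $\mathcal F$ be a uniformly bounded function class and take the losses to be $\mathcal F\cup-\mathcal F$. Then $-T_Q(P)=\sup_{h\in\mathcal F}|Ph-Qh|$. Theorem 1(b) says that estimating this distance, even to a known $Q$, is in the worst case as hard as estimating $P$ in this distance, up to $\log^{3/2}n$. This extends the conclusion of [10], in the distribution-free model, from Hölder classes to all bounded classes.

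**Example 3** (Convex programs in any geometry). Let $\mathcal X\ni0$ and $\mathcal G=-\mathcal G$ be compact convex subsets of $\mathbb R^d$. Suppose that the losses are convex on $\mathbb R^d$, vanish at $0$, and have subgradients in $\mathcal G$. Suppose also that every linear loss with gradient in $\mathcal G$ is a possible scenario. If $U_n^{\rm lin}$ is the uniform deviation of these linear losses, then
$$c\,U_n^{\rm lin}/\log^{3/2}(ed)\le r_n\le C\,U_n^{\rm lin}.$$

The lower bound follows from Corollary 1. For the upper bound, we linearize at a minimizer $x^\star$, as in [3]. Subdifferentiation commutes with expectation for finite convex integrands [16, Ch. 7]. So there is a selection $g(\xi)\in\partial\ell(x^\star;\xi)$ with $(Pg)^\top(x-x^\star)\ge0$ on $\mathcal X$, and
$$T(\widehat P_n)\ge\widehat P_n\ell(x^\star;\cdot)+\inf_x(\widehat P_ng-Pg)^\top(x-x^\star).$$
Taking expectations gives $b_n(P)\le U_n^{\rm lin}$. Also $|\ell|\le\max_{g,x}g^\top x\le C\sqrt n\,U_n^{\rm lin}$ by Khintchine's inequality. Now apply (3).

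## 5 General Results

We now drop both symmetry and boundedness.

**Theorem 3.** *Let $|\ell|\le M$ and $a\in(0,\frac12]$.*

*(a) If $A\ge1$ and $r_n(\mathcal P_{100})\le An^{-a}$ for all $n\le m$, then*
$$b_m(\mathcal P_1)\le CA\,\min\big\{(1-2a)^{-2},\ \log^2(em)\big\}\Big(\frac{\log(em)}m\Big)^a .$$

*(b) Suppose that $a<\frac12$ and that, for some $\kappa>0$, we have $\kappa m^{-a}\le b_m(\mathcal P_1)\le\kappa^{-1}m^{-a}$ for all $m$. Then $r_n(\mathcal P_{100})\ge c_{a,\kappa}(n\log n)^{-a}$ for all large $n$.*

The proof is in Appendix D. When $M\equiv1$, both models contain all distributions. Together with (3), the theorem then says that SAA has the optimal polynomial rate, down to $n^{-1/2}$, for every bounded stochastic program.

**Example 4** (The logarithm is sharp for $a<1/2$). Let $d=2m$ and $\delta=(\log d/d)^a$. On $\Xi=\{1,\dots,d\}$, take $\ell(x;j)=\delta(x_j-d^{-1}\sum_ix_i)$ with $x\in[0,1]^d$. Then $T(P)=-\delta\|P-P_{\rm unif}\|_{\rm TV}$, so $b_m(P_{\rm unif})\ge\delta/2$.

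For $d/\log d\le n\le d$, this distance can be estimated with mean squared error $Cd/(n\log d)$ [6, Theorem 4]. Hence for all $n\le m$,
$$r_n\le C\delta\min\{1,(d/(n\log d))^{1/2}\}\le Cn^{-a}.$$

**Example 5** (The hypotheses are needed). On $\Xi=\{1,\dots,m^2\}$, for $d\le m$, let
$$V_d(P)=d^{-1}\textstyle\sum_j\big(1-(1-p_j)^d\big).$$
This is the expected fraction of distinct values among $d$ draws. For $n\ge d$, averaging that fraction over disjoint blocks gives an unbiased estimator with variance at most $1/n$. On the other hand, $V_d(P_{\rm unif})\ge1-d/(2m^2)$, while every distribution on $m$ points has $V_d\le1-(d-1)/(3m)$.

The function $V_d$ is concave with bounded gradient, so it is the optimal value of a bounded program whose losses are its tangents. With $d=m$, we get $r_m\le2/\sqrt m$ and optimism of constant order. Thus Theorem 1(a) needs Assumption A, and Theorem 3(a) needs its hypothesis at sample sizes below $m$.

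Next take $d=\lfloor m^{2/3}\rfloor$. The functional $\max\{V_d,1-d^{-1/2}\}$ is Lipschitz in total variation and can be estimated to accuracy $2/\sqrt n$ for *every* $n$. Yet its plug-in error at sample size $m$ is of order $m^{-1/3}$. So Theorem 3 fails by a polynomial factor for general Lipschitz functionals, and the concavity of optimal values is essential.

## 6 Conclusion

For symmetric stochastic programs, uniform convergence determines the minimax length of confidence intervals for the optimal value, up to a factor whose worst-case order is exactly $\log^{3/2}n$. For general programs, the optimism of SAA determines the polynomial rate.

These results are worst-case over distributions, so an adaptive interval can still be shorter at a favorable $P$. We do not know the best power of the logarithm in Theorem 3 at $a=1/2$, where our proof gives $5/2$.

## A Proof of Lemma 2

Put $N=2L$ and $R=400/\gamma^2$, and define
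$$v(t)=2+RN^2\sin^2(t/2),\qquad \phi(t)=\Big(\frac{\sin(Lt/2)}{L\sin(t/2)}\Big)^2 .$$
The Fejér kernel $\phi$ has degree $L-1$ and satisfies $\phi(0)=1$. If $q$ is a polynomial of degree at most $L$, then $q(v(t))\phi(t)$ is an even trigonometric polynomial of degree below $N$. Its alternating sum over the points $\pi j/N$, $0\le j<2N$, therefore vanishes.

Write $v_j=v(\pi j/N)$. Since $\sin(\pi j/(2N))\ge j/N$ for $1\le j\le N$, we obtain
$$q(2)=\sum_{j=1}^Nc_jq(v_j),\qquad |c_j|\le 8/j^2,\qquad 2+Rj^2\le v_j\le H, \tag{4}$$
where the $c_j$ do not depend on $q$.

Let $z_j=c_j/(v_j-1)$. Using $\log v\le(v-1)/\sqrt v$ for the last bound, we have
$$\sum_j\sqrt{|z_j|}\le\frac\gamma4,\qquad\sum_j|z_j|\le\frac{\gamma^2}{16},\qquad\sum_j|z_j|\log v_j\le\frac\gamma2. \tag{5}$$

For $v\ge1$, let $\omega_v=v^{-1}\delta_v+(1-v^{-1})\delta_0$. Given a polynomial $p$ of degree at most $L$, apply (4) to the polynomial
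$$q(v)=\frac{p(v)-vp(1)+(v-1)p(0)}{v(v-1)}=\frac{\omega_vp-\omega_1p}{v-1}.$$
This shows that the signed measure
$$\Delta=\omega_1-\omega_2+\sum_jz_j(\omega_{v_j}-\omega_1)$$
annihilates $p$. Its masses are $1-\sum_jz_j$ at $1$, $-\frac12$ at $2$, and $z_j/v_j$ at $v_j$. Its mass at $0$ is negative.

Let $\pi_1=\Delta^+/Z$ and $\pi_0=\Delta^-/Z$, where $Z$ is the common mass of the two parts. Then $|Z-1|\le\gamma^2/16$. The supports and moments are as claimed, and the common mean is $(1+\sum_jz_j^-)/Z\le2$.

Since $ZG=1_{[1,2)}-\sum_jz_j1_{[1,v_j)}$, part (a) follows from (5). For (b), use $2^{-\gamma}\le1-\gamma/2$ to get
$$\sum_v\sqrt v\,\pi_0(v)^{1/2+\gamma}\le\frac{2^{-\gamma}+\sum_j\sqrt{|z_j|}}{1-\gamma^2/16}\le\frac1{1+\gamma/4}\le1-\frac\gamma5 .\qquad∎$$

## B Proofs of Theorem 1 and Corollary 1

### B.1 Preliminary reductions

In case (a), subtract a constant from $\ell$ so that $\ell_0=0$. Call the pairs $(\xi,\bar\xi)$ *admissible*, and put $r=r_n$. In case (b), call all pairs admissible, and put $r=\sup_Qr_n^Q$.

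Each admissible pair $(\xi,\xi')$ defines a function $h=\frac12(\ell(\cdot;\xi)-\ell(\cdot;\xi'))$ on $\mathcal X$. Let $D$ be the supremum of $\|h\|_\infty$ over these functions. Write $\Phi(S)=\sup_xS(x)$, and set
$$\beta_k=\sup\Big\{\mathbb E\,\Phi\Big(\sum_{i=1}^k\epsilon_ia_ih_i\Big):\ h_i\text{ admissible},\ a_i\ge0,\ \sum_ia_i^2=1\Big\}.$$
For a symmetric process $S$ and any $x_0$, we have $\mathbb E\sup_x|S(x)|\le2\,\mathbb E\,\Phi(S)+\mathbb E|S(x_0)|$. Symmetrization therefore gives, in both cases,
$$\sqrt k\,U_k\le4\beta_k+2D. \tag{6}$$

A *cell* consists of an admissible pair, a mass $q\ge0$ and a bias $\theta\in[-1,1]$. Finitely many cells of total mass one define the distribution
$$P=\sum_{\rm cells}q\Big(\frac{1-\theta}2\,\delta_\xi+\frac{1+\theta}2\,\delta_{\xi'}\Big).$$
Let $Q$ be the same distribution with all biases set to zero. The target, which is $T(P)$ in case (a) and $T_Q(P)$ in case (b), equals
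$$-\Phi\Big(\sum_{\rm cells}q\,\theta\,h\Big). \tag{7}$$
An observation from $P$ is a function of a random cell label and a sign with conditional mean $\theta$. To bound total variation, we may assume that labels and signs are observed.

Take a single cell with $\|h\|_\infty\ge D/2$, and compare bias $0$ with bias $\pm1/(4\sqrt n)$. The two sample laws are within $\frac12(e^{1/16}-1)^{1/2}<0.3$ in total variation. For one choice of sign, the values (7) differ by at least $D/(8\sqrt n)$. Lemma 1 gives
$$D\le16\sqrt n\,r. \tag{8}$$

It remains to bound $\beta:=\beta_k$. Fix $a_i,h_i$ with $\mathbb E\,\Phi(\sum_i\epsilon_ia_ih_i)\ge\beta/2$.

### B.2 A path from small jumps to large jumps

Let $\sigma$ be a finite measure on $[1,\infty)$. Take a Poisson process $(w_l)$ with intensity $\sigma(dw)/w$, and put $\zeta=\sum_l\epsilon_l\sqrt{w_l}$. Then $\zeta$ is symmetric and $\mathbb E\zeta^2=|\sigma|$. Thus $\sigma$ records how the variance of $\zeta$ is spread over squared jump sizes.

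With independent copies $\zeta_1,\dots,\zeta_k$ of $\zeta$, define
$$S_\sigma=\sum_ia_i\zeta_ih_i,\qquad\Psi(\sigma)=\mathbb E\,\Phi(S_\sigma).$$
We use five properties.

1. $\Psi(\sigma+\sigma')\le\Psi(\sigma)+\Psi(\sigma')$, by superposition of Poisson processes.
2. $\Psi(\sigma)\le\beta\sqrt{|\sigma|}$. To see this, condition on the $|\zeta_i|$ and use the definition of $\beta$.
3. If $\sigma$ is supported on $[k,\infty)$, then $\Psi(\sigma)\le D|\sigma|$. Indeed, $\sum_ia_i\le\sqrt k$ and $\mathbb E|\zeta|\le\int w^{-1/2}d\sigma$.
4. $\Psi(\sigma)\ge\frac\beta2\big(1-\exp(-\int w^{-1}d\sigma)\big)$. Jensen's inequality, given the signs of the $\zeta_i$, yields $\Psi(\sigma)\ge\frac\beta2\mathbb E|\zeta|$. Since all jumps have size at least one, $\mathbb E|\zeta|$ is at least the probability that a jump occurs.
5. $\operatorname{Var}\Phi(S_\sigma)\le D^2|\sigma|$, by the Efron–Stein inequality.

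Apply Lemma 2 with $\gamma=1/1200$ and $L=\lceil\log(ek)\rceil$. Set
$$J=1200L,\qquad\eta(dw)=J^{-1}1_{[1,k]}(w)\,dw/w .$$
Then $|\eta|\le\gamma$ and $\sqrt H=41J$.

For $u\in\{0,1\}$, let $\eta_u$ be the image of $\eta(dw)\,v\pi_u(dv)$ under the map $(w,v)\mapsto wv$. It has mass at most $2\gamma$. Its density with respect to $dw/w$ is $J^{-1}\sum_{w/k\le v\le w}v\pi_u(v)$. Consequently,
$$J(\eta_1-\eta_0)=\big(G(w)-G(w/k)\big)\frac{dw}w=\nu_1-\nu_0,$$
where
$$\nu_1=\big(G^+(w)+G^-(w/k)\big)\frac{dw}w,\qquad\nu_0=\big(G^-(w)+G^+(w/k)\big)\frac{dw}w .$$

For $0\le j\le J$, put $\bar\sigma_j=\frac jJ\nu_1+(1-\frac jJ)\nu_0$ and $\sigma_j=\bar\sigma_j+\eta_0$. These are nonnegative measures of mass at most $2$. For $j<J$, they satisfy
$$\sigma_j=\bar\sigma_j+\eta_0,\qquad\sigma_{j+1}=\bar\sigma_j+\eta_1. \tag{9}$$

At the end of the path, $\int w^{-1}d\sigma_J\ge\int_1^2dw/(2w^2)=1/4$. Property 4 gives $\Psi(\sigma_J)\ge\beta/10$.

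At the start, $\sigma_0$ is the sum of a measure of mass at most $3\gamma=1/400$ and a measure on $[k,\infty)$ of mass at most $1$. Properties 1–3 give $\Psi(\sigma_0)\le\beta/20+D$. Hence
$$\Psi(\sigma_J)-\Psi(\sigma_0)\ge\beta/20-D. \tag{10}$$

### B.3 Each step is undetectable

Let $s=10^{-5}/\sqrt{nL}$. We claim that for every $j<J$,
$$\Psi(\sigma_{j+1})-\Psi(\sigma_j)\le2r/s+30D. \tag{11}$$

*The two priors.* Draw $S_{\bar\sigma_j}=\sum_ia_i\zeta_ih_i$. Independently, for each $i$ with $a_i>0$, draw a Poisson process with intensity $\eta(dw)/w$. List all the resulting points as $(i_l,w_l)_{l\le N}$, and put $y_l=a_{i_l}\sqrt{w_l}$. We call these data the *skeleton*. It is common to both priors.

Under prior $u$, draw independent $V_l\sim\pi_u$ and independent signs, and set
$$S^u=S_{\bar\sigma_j}+\sum_ly_l\epsilon_l\sqrt{V_l}\,h_{i_l}.$$
For each such $i$, the nonzero products $w_lV_l$ form a Poisson process with intensity $\eta_u(dw)/w$. By (9), $S^u$ has the law of $S_{\sigma_{j+u}}$.

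We represent $sS^u$ by cells of two kinds.

- For each $i\le k$, use the pair of $h_i$, with mass $sa_i|\zeta_i|$ and bias $\operatorname{sign}\zeta_i$.
- For each $l\le N$, use the pair of $h_{i_l}$, with mass $q_l=y_l^2+s\sqrt H\,y_l$ and bias $\theta_l=sy_l\epsilon_l\sqrt{V_l}/q_l$.

Since $V_l\le H$, we have
$$|\theta_l|\le1,\qquad nq_l\theta_l^2\le ns^2H\le L/4. \tag{12}$$

The masses depend only on the skeleton. Using $\int w^{-1/2}d\eta\le2/J$ and $k\le n$, their expected total is at most
$$s\sqrt{2k}+|\eta|+2s\sqrt{Hk}/J\ \le\ \gamma+84s\sqrt k\ \le\ 0.002 .$$
Also $\mathbb EN\le k/J$. By property 5, each event
$$|\Phi(S^u)-\Psi(\sigma_{j+u})|>15D$$
has probability at most $0.01$.

Markov's inequality now provides a skeleton for which the total mass is at most $1$, $N\le k$, and both of these events have conditional probability at most $0.1$. Fix this skeleton, and give any remaining mass to a cell with zero bias. In case (b), this also fixes $Q$. By (7), the target under prior $u$ is $-s\Phi(S^u)$.

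*Total variation.* The cell labels have the same law under both priors. Given the labels, the sign vectors of different cells are independent, and only the cells indexed by $l$ have different laws.

Suppose cell $l$ is observed $n_l$ times. Its sign vector $z$ has density $\mathbb E_u\prod_{t\le n_l}(1+\theta_lz_t)$ relative to the uniform law. By Parseval's identity, the squared $L^2$ distance between the two densities is
$$\sum_p\binom{n_l}p\big(\mathbb E_0\theta_l^p-\mathbb E_1\theta_l^p\big)^2 .$$
Odd moments vanish, and even moments agree up to order $2L$. Moreover, $\mathbb E\binom{n_l}p\le(nq_l)^p/p!$. By (12), the expectation of the sum is therefore at most
$$\sum_{p\ge2L+2}\frac{(L/4)^p}{p!}\le\sum_{p\ge2L+2}(e/8)^p\le e^{-2L}.$$
Summing over cells, the two mixtures are within $\frac12Ne^{-L}<0.3$ in total variation. Lemma 1 now gives (11).

*Conclusion.* Sum (11) over $j$, and use (10) and (8). This yields
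$$\beta_k+D\le CL^{3/2}\sqrt n\,r. \tag{13}$$
Together with (6), this proves Theorem 1. ∎

### B.4 Proof of Corollary 1

For $n<2d^2$, use Theorem 1 with $k=n$. Otherwise, put $k=2d^2$. We use an elementary form of the principle that type-2 constants can be computed with few vectors [17].

Let $g_i$ be independent standard Gaussians. For any $m$, Jensen's inequality gives
$$\mathbb E\sup_xx^\top\sum_{i\le m}\epsilon_ia_i\xi_i\le\sqrt{\pi/2}\ \mathbb E\sup_xx^\top\sum_{i\le m}g_ia_i\xi_i .$$
The right side depends only on the matrix $\sum_ia_i^2\xi_i\xi_i^\top$. By Carathéodory's theorem, this matrix is a convex combination of at most $k$ of the $\xi_i\xi_i^\top$. Conditioning on the $|g_i|$ in the shorter representation gives $\beta_m\le\sqrt{\pi/2}\,\beta_k$.

By (6) and (13), $\sqrt m\,U_m\le C\log^{3/2}(ed)\sqrt n\,r_n$ for every $m$. Both claims follow. ∎

## C Proof of Theorem 2

### C.1 The feasible set

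For $y\ge0$, let $g(y)=\log^2(y+e^3)/(y+e^3)$, and define
$$\psi(u)=\int_0^\infty(1-\cos uy)\,g(y)\,\frac{dy}{y^2}.$$
The function $g$ is convex and decreases to zero, so it is a mixture of the functions $(1-y/b)_+$. For each of these, the corresponding integral has second derivative $(1-\cos bu)/(bu^2)\ge0$; this is Pólya's argument. Thus $\psi$ is even and convex, and it vanishes only at zero. Restricting the integral to $y\le1/u$ gives
$$\psi(u)\ge c\,u^2\log^3(e/u),\qquad0<u\le1. \tag{14}$$

Let $\|\theta\|$ be the Luxemburg norm. For $\theta\ne0$, it is the number $s>0$ with $\sum_j\psi(\theta_j/s)=1$. It satisfies $c\|\theta\|_\infty\le\|\theta\|\le C\|\theta\|_1$. Let $\mathcal X$ be the unit ball of the dual norm. Then
$$T_Q(P)=-\|\theta\|,\qquad\text{where }\theta=\mathbb E_P\xi-\theta^0\text{ and }\theta^0=\mathbb E_Q\xi.$$
The choice $Q=P_{\rm unif}$ gives $T$.

Under $P_{\rm unif}$, each coordinate of the sample mean has expected absolute value at least $1/(2\sqrt{nd})$, by comparison of its second and fourth moments. The norm is convex and monotone in the absolute values of the coordinates, so
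$$b_n(P_{\rm unif})\ge\frac{\|(1,\dots,1)\|}{2\sqrt{nd}}.$$
By (14), $\|(1,\dots,1)\|\ge c\sqrt d\log^{3/2}d$. This proves the lower bound.

### C.2 The estimator

The target is bounded by a universal constant, so we may assume that $n$ is large. Put $m=\lfloor n/4\rfloor$ and $p_j=P(\{\pm e_j\})$.

From $m$ observations, form the frequencies $\hat p_j$, and set
$$q_j=2\hat p_j+1/d,\qquad\tau_j=\log(9/q_j),\qquad\Lambda_j^2=\frac{m\tau_j}{4q_j}.$$
Then $\sum_jq_j=3$ and $\tau_j\ge1$. By Chernoff's bound, $p_j\le q_j$ for all $j$, except with probability at most $de^{-m/(8d)}\le0.01$. We condition on such a pilot sample.

Next draw a Poisson$(m)$ number of fresh observations. Enough remain with probability at least $0.99$, so at that cost we may analyze the exact Poisson experiment. The counts $N_j^\pm$ of $\pm e_j$ are independent Poisson variables. Following the idea in [9] of estimating cosines without bias, let
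$$Z_j(\lambda)=\operatorname{Re}\Big[e^{-i\lambda\theta_j^0}(1+i\lambda/m)^{N_j^+}(1-i\lambda/m)^{N_j^-}\Big].$$
Write $t=\lambda^2p_j/m$. The Poisson generating function gives $\mathbb EZ_j(\lambda)=\cos\lambda\theta_j$ and
$$\operatorname{Var}Z_j(\lambda)=\cosh t-1+(1-e^{-t})\sin^2\lambda\theta_j\le t^2e^t+t\min\{1,\lambda^2\theta_j^2\}. \tag{15}$$

The function
$$F(s):=s\sum_j\psi(\theta_j/s)=\sum_j\int_0^\infty(1-\cos\lambda\theta_j)\,g(\lambda s)\,\frac{d\lambda}{\lambda^2}$$
is nonincreasing. When $\theta\ne0$, its fixed point is $\|\theta\|$. We therefore define
$$\widehat F(s)=\sum_j\int_0^{\Lambda_j}(1-Z_j(\lambda))\,g(\lambda s)\,\frac{d\lambda}{\lambda^2},\qquad\hat s=\sup\{s\ge m^{-1/2}:\widehat F(s)\ge s\},$$
with $\sup\emptyset=0$. The integrals converge because $Z_j$ is smooth and even, with $Z_j(0)=1$. The mean $\bar F=\mathbb E\widehat F$ is nonincreasing and satisfies $\bar F\le F$. Our estimator is $-\hat s$.

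### C.3 Error bounds

*Fluctuation.* Let $W(\lambda)=\sum_{j:\Lambda_j\ge\lambda}(Z_j(\lambda)-\cos\lambda\theta_j)$.

If $\Lambda_j\ge\lambda$, then $e^t\le(9/q_j)^{1/4}$. Also $\lambda^2/m\le Cq_j^{-3/2}$, so $q_j^{3/4}\le C\min\{1,\sqrt m/\lambda\}$. Summing (15) over these $j$ gives
$$\frac{\mathbb E|W(\lambda)|}{\lambda^2}\le\frac Cm\min\{1,\sqrt m/\lambda\}^{1/2}+\frac1{\sqrt m}\min\{1/\lambda,\|\theta\|_\infty\}.$$

Let $s_0=\max\{m^{-1/2},\|\theta\|/2\}$, so that $\|\theta\|_\infty\le Cs_0$. Since $g$ decreases,
$$\begin{aligned}\mathbb E\sup_{s\ge s_0}|\widehat F(s)-\bar F(s)|&\le\int_0^\infty\frac{\mathbb E|W(\lambda)|}{\lambda^2}\,g(\lambda s_0)\,d\lambda\\&\le\frac C{\sqrt m}\int_0^\infty\min\{1,y^{-1/2}\}\,g(y)\,dy\le\frac C{\sqrt m}.\end{aligned} \tag{16}$$
Here we substituted $y=\lambda/\sqrt m$ in the first term and $y=\lambda s_0$ in the second.

*Bias.* Suppose that $s=\|\theta\|\ge4/\sqrt m$. Put $u_j=|\theta_j|/s$, $Y_j=\Lambda_js$ and $v_j=\min\{u_j,1/Y_j\}$. Note that $Y_j\ge1$. Since $1-\cos z\le\min\{2,|z|\}$, coordinate $j$ contributes to $F(s)-\bar F(s)$ the amount
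$$B_j=s\int_{Y_j}^\infty(1-\cos u_jy)\,g(y)\,\frac{dy}{y^2}\le\frac{Cv_j\log^2(eY_j)}{\Lambda_j}.$$

If $Y_j\le ms^2$, then $\log^2(eY_j)\le C\sqrt{Y_j}\le Cs\sqrt m$. Using $v_j\le1/Y_j$, we get
$$B_j\le C\sqrt m/\Lambda_j^2\le Cq_j/\sqrt m .$$

If $Y_j>ms^2$, then $Y_j<\Lambda_j^2/m$, so $\log(eY_j)\le C\tau_j$. By (14), $v_j^2\log^3(eY_j)\le C\psi(u_j)$. Hence
$$B_j\le C\sqrt{\psi(u_j)}\,\frac{\sqrt{\tau_j}}{\Lambda_j}\le C\sqrt{\psi(u_j)\,q_j/m}.$$

We have $\sum_j\psi(u_j)=1$ and $\sum_jq_j=3$. Cauchy–Schwarz therefore gives
$$\bar F(\|\theta\|)\ge\|\theta\|-C/\sqrt m. \tag{17}$$

*Conclusion.* Take $\varepsilon=C/\sqrt m$ with $C$ large. By (16), with probability at least $0.9$ we have $|\widehat F-\bar F|\le\varepsilon$ on $[s_0,\infty)$. We work on this event.

For $s>\|\theta\|+\varepsilon$, we have $\widehat F(s)\le\|\theta\|+\varepsilon<s$. Thus $\hat s\le\|\theta\|+\varepsilon$.

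If $\|\theta\|\ge4\varepsilon$, then $s=\|\theta\|-2\varepsilon$ is at least $s_0$. By (17) and the monotonicity of $\bar F$, we get $\widehat F(s)\ge s$. Thus $\hat s\ge\|\theta\|-2\varepsilon$.

In all cases $\big|\hat s-\|\theta\|\big|\le4\varepsilon$, and the total failure probability is below $1/4$. ∎

## D Proof of Theorem 3

Extend $T$ to finite measures by $T(\mu)=\inf_x\mu\,\ell(x;\cdot)$. This extension is positively homogeneous and superadditive.

Fix $P\in\mathcal P_1$. Let $\Pi_t$ be a Poisson process with intensity $tP$, and let $N_t$ be its number of points. Define
$$B(t):=tT(P)-\mathbb E\,T(\Pi_t)=t\,\mathbb E\,b_{N_t+1}(P).$$
The function $B$ is continuous. Since $0\le b_n(P)\le2$, $b_n(P)$ is nonincreasing, and $\mathbb P(N_{m/2}\ge m)\le\frac12$, we have
$$0\le B(t)\le2t,\qquad B(m/2)\ge m\,b_m(P)/4. \tag{18}$$

**Lemma 3.** *Let $\gamma\in(0,\frac12]$ and $t\ge1$. Suppose that $B(s)\le(s/t)^{1/2+\gamma}B(t)$ for all $s\le t$. If $1\le n\le10^{-6}\gamma^2t/\log(et)$, then*
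$$\frac{\gamma B(t)}{5t}\le2r_n(\mathcal P_{100})+\frac{220}{\sqrt t}.$$

We first deduce the theorem from the lemma.

*Part (a).* Let $a<\frac12$ and $\gamma=\frac12-a$. Let $t$ maximize $B(s)/s^{1-a}$ over $(0,m/2]$, and call the maximum $S$. By (18), a maximizer exists, $S\le2t^a$, and $b_m(P)\le4Sm^{-a}$.

Put $n=\lfloor10^{-6}\gamma^2t/\log(em)\rfloor$. If $n=0$, then $S\le C(\gamma^{-2}\log(em))^a$. Otherwise Lemma 3 applies and gives
$$\gamma St^{-a}/5\le2An^{-a}+220t^{-1/2}.$$
In both cases $S\le CA\gamma^{-2}\log^a(em)$. This gives the bound with the factor $(1-2a)^{-2}$.

Now let $a'=\frac12-1/(4\log(em))$. If $a\le a'$, that factor is already at most $4\log^2(em)$. If $a>a'$, apply the bound with $a'$ in place of $a$, and use $m^{a-a'}\le e^{1/4}$.

*Part (b).* Here constants may depend on $a$ and $\kappa$. Put $\gamma=(\frac12-a)/2$, and choose $P\in\mathcal P_1$ with $b_m(P)\ge\kappa m^{-a}/2$. Since $\mathbb E(N_s+1)^{-1}\le1/s$, Jensen's inequality gives $B(s)\le\kappa^{-1}s^{1-a}$.

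Let $t$ maximize $B(s)/s^{1/2+\gamma}$ over $(0,m/2]$. By (18),
$$\kappa m^\gamma/8\le B(t)/t^{1/2+\gamma}\le\kappa^{-1}t^\gamma .$$
Thus $t\ge cm$ and $B(t)/t\ge cm^{-a}$. For large $n$, apply Lemma 3 with $m=\lceil Cn\log n\rceil$. The term $220/\sqrt t$ is negligible because $a<\frac12$. ∎

### D.1 Proof of Lemma 3

The hypothesis on $n$ forces $t\ge10^6$. Apply Lemma 2 with $L=\lceil\log t\rceil$. For $u\in\{0,1\}$, let
$$\mu_u=\pi_u(0)P+\sum_{v\ge1}\frac vt\,\Pi^{(v)},$$
where the $\Pi^{(v)}$ are independent Poisson processes with intensities $t\pi_u(v)P/v$. Then $\mathbb E\mu_u=P$. Put $Q_u=\mu_u/|\mu_u|$, or $Q_u=P$ if $\mu_u=0$.

*Separation.* Superadditivity, the hypothesis on $B$, and Lemma 2(b) give
$$\begin{aligned}T(P)-\mathbb E\,T(\mu_0)&\le\sum_{v\ge1}\frac vt\,B\Big(\frac{t\pi_0(v)}v\Big)\\&\le\frac{B(t)}t\sum_{v\ge1}v^{1/2-\gamma}\pi_0(v)^{1/2+\gamma}\le\Big(1-\frac\gamma5\Big)\frac{B(t)}t .\end{aligned}$$

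To generate $\mu_1$, independently give each point of $\Pi_t$ the weight $v/t$ with probability $\pi_1(v)/v$, and weight zero otherwise. This is possible because $\pi_1$ is supported on $[1,\infty)$. The conditional mean of $\mu_1$ is then $\Pi_t/t$, so concavity gives $T(P)-\mathbb E\,T(\mu_1)\ge B(t)/t$. Hence
$$\mathbb E\,T(\mu_0)-\mathbb E\,T(\mu_1)\ge\frac{\gamma B(t)}{5t}. \tag{19}$$

*Concentration.* For a Poisson process $\Pi$ with intensity $\nu$, the Poincaré inequality [8, Ch. 18] states that
$$\operatorname{Var}F(\Pi)\le\int\mathbb E\big(F(\Pi+\delta_z)-F(\Pi)\big)^2\nu(dz).$$
Adding a point $\xi$ of weight $v/t$ changes $T(\mu_u)$ by at most $vM(\xi)/t$. Since $\pi_u$ has mean at most $2$, both $T(\mu_u)$ and $|\mu_u|$ have variance at most $2/t$.

With probability at least $0.94$, both are within $10/\sqrt t$ of their means and $\mu_uM^2\le50$. On this event, $Q_u\in\mathcal P_{100}$ and $|T(Q_u)|\le10$, so
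$$|T(Q_u)-\mathbb E\,T(\mu_u)|\le110/\sqrt t. \tag{20}$$

*Total variation.* Given $\mu_u$, let $Y_u$ be a Poisson process with intensity $20n\mu_u$. It has fewer than $n$ points with probability at most $0.03$. Otherwise, choosing $n$ of its points at random without replacement yields an i.i.d. sample from $Q_u$. The two mixtures in Lemma 1 are therefore within $0.06$ plus the total variation distance between the laws of $Y_0$ and $Y_1$.

Each point of $\Pi^{(v)}$ contributes a Poisson$(20nv/t)$ number of copies to $Y_u$. By Poisson marking, $Y_u$ has the law of $\sum_{j\ge0}(j+1)\Gamma_j$. Here the $\Gamma_j$ are independent Poisson processes with intensities $\lambda_{u,j}P$, where
$$\lambda_{u,j}=\frac{20n}{j+1}\int e^{-y}\frac{y^j}{j!}\,\pi_u(dv),\qquad y=\frac{20nv}t.$$
The term $v=0$ accounts for the component $\pi_u(0)P$.

Coupling these processes bounds the distance by $\sum_j|\lambda_{0,j}-\lambda_{1,j}|$. The hypothesis on $n$ gives $y\le20nH/t\le L/15$. Expanding $e^{-y}$ and cancelling the matched moments, we obtain
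$$\sum_j|\lambda_{0,j}-\lambda_{1,j}|\le20n\sum_{p>L}\frac{(2L/15)^p}{p!}\le20ne^{-L}\le0.01 .$$
Lemma 1, together with (19) and (20), completes the proof. ∎
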